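\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Vbar}{\overline{\mathcal{V}}}
\newcommand{\Dbar}{\overline{D}}
\newcommand{\vh}{\widehat{v}}
\newcommand{\qh}{\widehat{q}}
\newcommand{\cls}{c_{\mathrm{LS}}}
\newcommand{\cg}{c_{\mathcal{G}}}
\newcommand{\Cmix}{C_{\mathrm{mix}}}
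\newcommand{\sd}{\operatorname{sd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\Ex}{\operatorname{Ex}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{center}
{\bf\LARGE Continuous-time reinforcement learning: ellipticity\\[4pt] reduces control to regression at every horizon}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study model-free, off-policy reinforcement learning for elliptic diffusions that are observed and controlled at discrete times. Mou (2026) showed that this problem admits the guarantees of supervised learning when the discount rate exceeds a large constant and the function classes are convex. We remove both restrictions when the data distribution satisfies a logarithmic Sobolev inequality and the controlled drift stays within bounded distance of a reversible one.

Logarithmically many least-squares regressions then yield the optimal value function, the advantage function and a near-optimal policy. They obey an oracle inequality whose constant does not grow with the horizon, and which also holds for the average-reward problem. The function classes and the regression method are arbitrary, provided that a fixed finite-dimensional \emph{coarse space} is added to the classes. This space does not depend on the rewards, the horizon or the target accuracy, and no Bellman completeness is needed. For perturbed Ornstein--Uhlenbeck dynamics in $\R^d$, polynomials of degree independent of $d$ form a coarse space. Conversely, the projected Bellman equation can have spurious solutions unless the added space has dimension at least a power of $d$ that grows with the strength of the control.
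\end{abstract}

\section{Introduction}\label{sec:intro}

Value-based reinforcement learning (RL) is usually implemented as a loop of regressions. One would like the loop to inherit the guarantee of a single regression: an error bounded by the distance from the truth to the function class, plus a term that measures the size of the class. For general Markov decision processes (MDPs) this hope fails. The loop can diverge with linear features~\cite{Bai95}, and lower bounds show that changing the algorithm does not help~\cite{WFK21,FKSX22}. The usual remedy is Bellman completeness~\cite{MS08}. It asks the class to approximate the Bellman image of each of its members, to the same accuracy that is wanted in the end.

Mou~\cite{Mou26} recently found a natural setting in which completeness is unnecessary. The state follows a controlled diffusion
\begin{align}
dX_t=b(X_t,A_t)\,dt+\Lambda(X_t)^{1/2}\,dB_t\label{eq:sde}
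\end{align}
with unknown coefficients and nondegenerate noise, and rewards are discounted at rate $\beta$. Ellipticity makes the Bellman residual strongly monotone in a Sobolev norm, which leads to a regression-based algorithm with an oracle inequality. Monotonicity, however, requires $\beta$ to dominate the strength of the control. The horizon is then too short for the controller to move the state far against the noise. Long-horizon and average-reward problems are excluded, as are nonconvex classes such as neural networks. Widening the range of $\beta$ and treating nonconvex classes are both left open in~\cite{Mou26}. We therefore ask:
\begin{quote}
\emph{Does ellipticity make RL as easy as regression when the horizon is long, or infinite?}
\end{quote}

For small $\beta$, monotonicity is really lost, and the projected Bellman equation can have wrong solutions even when the class contains the truth (Theorem~\ref{thm:lower}). Our starting point is that ellipticity confines this failure to finitely many directions. If the Bellman residual is preconditioned by the Dirichlet form of the data, its second-order part cancels, and the resulting update is smoothing. A fixed space of smooth functions then captures all but a small \emph{fraction of the current error}. A small relative error can be absorbed, because the exact update is exponentially stable even without discounting.

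\paragraph{Contributions:} We assume that the data distribution satisfies a logarithmic Sobolev inequality, and that the drift is within bounded distance of the drift that makes this distribution reversible. On the torus, both conditions hold for all Lipschitz, uniformly elliptic coefficients and all log-Lipschitz data densities.
\begin{itemize}
\item The preconditioned Bellman update is exponentially stable in a Sobolev seminorm, for controls of any strength. The constants do not depend on the discount rate $\beta\in[0,1]$, the time step $\eta$ or the dimension $d$ (Theorem~\ref{thm:stable}).
\item RL reduces to regression as a black box. Once a coarse space is added to the function classes, any regression method with an oracle inequality gives an oracle inequality for the value function, the advantage function and the greedy policy (Theorem~\ref{thm:reduction}).
\item With empirical least squares, this gives supervised-learning rates up to logarithms (Theorem~\ref{thm:stat}). Convexity and the $L^4$--$L^2$ condition of~\cite{Mou26} are not used, and the error term $\sqrt\eta$ there becomes $e^{-c/\eta}$.
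\item We construct coarse spaces, of dimension polynomial in $d$ for perturbed Ornstein--Uhlenbeck dynamics (Proposition~\ref{prop:coarse}). For projected Bellman equations, polynomial growth in $d$ cannot be avoided (Theorem~\ref{thm:lower}).
\end{itemize}
Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:alg} derives the algorithm. The results are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:discussion} lists open questions.

\paragraph{Notation:} The data distribution is $\rho$. We write $\|\cdot\|_s$ for the $L^s(\rho)$ norm, $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\rho)$, and $\sd(f)=\|f-\int f\,d\rho\|$. The space $H^1(\rho)$ has squared norm $\|f\|^2+\|\nabla f\|^2$. The sub-exponential Orlicz norm is $\|\cdot\|_{\psi_1}$. Unless stated otherwise, $c,C>0$ depend only on the parameters $(\kappa,\cls,K)$ of Section~\ref{sec:assume}, and may change from line to line.

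\subsection{Related work}

\paragraph{Continuous-time RL:} The closest work is~\cite{Mou26}, which builds on the analysis of policy evaluation in~\cite{MZ24}. We take from it the alternation of an advantage regression with a Sobolev proximal step. The rescaled advantage function is that of~\cite{JZ23}. Among other recent papers, \cite{BKPY26} proves convergence of $Q$-learning to near-optimality for discounted and ergodic diffusions. The papers~\cite{MWZZ26,BHX26} mainly treat finite horizons, through probabilistic representations and regret bounds respectively, and \cite{YZYZ26} analyzes an off-policy scheme by PDE estimates on its residuals. We know of no earlier oracle inequality for a regression-based method in this model that holds without completeness and uniformly in the horizon.

\paragraph{RL with function approximation:} The tournament method of~\cite{XJ21} needs only realizability. It compares candidates pair by pair, and its coverage constant diverges for diffusions as $\eta\to0$. For policy evaluation, completeness can be avoided by occupancy weighting~\cite{LK25}, and linear temporal-difference learning is stable on nearly invariant feature spaces~\cite{GB20}. Low-frequency eigenfunctions were proposed as features in~\cite{MM07}. Our coarse space has a different role: it stabilizes the iteration, while accuracy comes from an arbitrary class. The link between temporal differences and Dirichlet forms appears in~\cite{Oll18}.

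\paragraph{Indefinite elliptic problems:} The idea that a sufficiently rich coarse space repairs a loss of coercivity is classical in numerical analysis~\cite{Sch74,Xu92}. So are two-grid iterations for compact operators~\cite{Atk73} and preconditioning by the symmetric part~\cite{CG76}. These works concern known linear operators and linear trial spaces. Here the operator is nonlinear and seen only through samples, the class is nonconvex, and convergence must be global. Our mixing estimate follows the pattern of~\cite{Hin00,HM11}.

\section{Problem setup}\label{sec:setup}

\subsection{Control protocol and MDP formulation}
The state space is $\R^d$ or the torus $\mathbb T^d$, and the action set is finite. An action is chosen at each time $j\eta$ and held until $(j+1)\eta$, while the state follows~\eqref{eq:sde}. Let $P^a$ be the one-step transition operator under action $a$, and put
\[
\cA^a=(P^a-I)/\eta .
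\]
A step earns $\eta\,r(x,a)$, where $|r|\le1$. For a randomized Markov policy $\pi$, a superscript $\pi$ denotes the average over $a\sim\pi(\cdot\mid x)$, as in $P^\pi$, $\cA^\pi$ and $r^\pi$.

\subsection{Value functions and Bellman equation}
We take $\beta\in[0,1]$; a larger rate is brought into this range by changing the unit of time. For $\beta>0$, the normalized return of a Markov policy, possibly time-dependent, is
\[
g^\pi=(1-e^{-\beta\eta})\sum_{j\ge0}e^{-\beta j\eta}\,\E^\pi r(X_{j\eta},A_{j\eta}),\qquad X_0\sim\rho .
\]
For $\beta=0$, it is the lower limit of the time averages of the expected rewards. With $\beta_\eta=(e^{\beta\eta}-1)/\eta$, both cases are described by the equation
\begin{align}
\max_a\{r(\cdot,a)+\cA^av^*\}-\beta_\eta v^*=g^*,\qquad \int v^*d\rho=0,\label{eq:bellman}
\end{align}
for a function $v^*$ and a number $g^*$. When $\beta>0$, $v^*$ is $e^{-\beta\eta}$ times the optimal value function, minus its mean. When $\beta=0$, it is the relative value function. We show below that~\eqref{eq:bellman} has a unique solution and that $g^*=\sup_\pi g^\pi$.

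Let $\pi_0$ be the known behavior policy. Call $q(x,a)$ \emph{centered} if its average over $a\sim\pi_0(\cdot\mid x)$ vanishes for every $x$. The advantage function of $v$ is the centered function
\[
q[v](x,a)=r(x,a)+\cA^av(x)-r^{\pi_0}(x)-\cA^{\pi_0}v(x),\qquad\text{and we set } q^*=q[v^*].
\]
For $\beta>0$, $q^*$ is exactly the advantage function estimated in~\cite{Mou26}.

\subsection{Observation model}
The data are independent episodes, each started from a fixed initial law and run under $\pi_0$. An episode consists of transitions $(X,A,R,X')$ with $|R|\le1$ and $\E[R\mid X,A]=r(X,A)$. After each transition, it ends with probability $p\in(0,1]$, independently of everything else. Its mean duration is $\tau=\eta/p$. The occupancy measures are
\[
\rho=p\sum_{j\ge0}(1-p)^j\,\mathrm{Law}(X_{j\eta}),\qquad \nu=\rho\otimes\pi_0 .
\]
The choice $p=1-e^{-\beta\eta}$ is the model of~\cite{Mou26}, and $p=1$ gives independent transitions. We do not tie $p$ to $\beta$, so short episodes may be used to solve an infinite-horizon problem. A \emph{generic transition} is one with $(X,A)\sim\nu$.

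\section{From a smoothing update to the algorithm}\label{sec:alg}

\subsection{Population-level update}
Consider the diffusion with covariance $\Lambda$ that is reversible with respect to $\rho$. Its generator and drift are
\[
\cL f=\frac1{2\rho}\nabla\cdot(\rho\Lambda\nabla f),\qquad b^\rho=\frac1{2\rho}\nabla\cdot(\rho\Lambda).
\]
This \emph{reference diffusion} appears only in the analysis. Let $(Q_t)$ be its semigroup, and split
\[
\cA^a=-S+D^a,\qquad S=(I-Q_\eta)/\eta,\qquad D^a=(P^a-Q_\eta)/\eta .
\]
The operator $S$ is symmetric and nonnegative. It defines
\[
|f|_\eta^2=\ip{f}{Sf},\qquad \|f\|_\eta^2=\|f\|^2+|f|_\eta^2 .
\]
These are the Sobolev seminorm and norm at time step $\eta$: by the spectral theorem, $|f|_\eta^2$ increases to $\frac12\int\nabla f^\top\Lambda\nabla f\,d\rho$ as $\eta\downarrow0$. We also write $\Dbar f(x,a)=D^af(x)-D^{\pi_0}f(x)$, so that $q[v+f]=q[v]+\Dbar f$.

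Fix a learning rate $h\in(0,1/2]$ and let $J=(I+hS)^{-1}$. The Bellman residual and the preconditioned update are
\[
\cB[v,q]=r^{\pi_0}+\cA^{\pi_0}v+\max_aq(\cdot,a)-\beta_\eta v,\qquad \cU[v,q]=v+hJ\cB[v,q].
\]
With the exact advantage function, the term $Sv$ cancels:
\begin{align}
\cT v:=\cU[v,q[v]]=J\Big((1-h\beta_\eta)v+h\max_a\{r(\cdot,a)+D^av\}\Big).\label{eq:T}
\end{align}
The operators $D^a$ lose one derivative and $J$ gains two, so $\cT$ is smoothing. The cancellation needs the Sobolev form to match the noise covariance, and its weight to equal the learning rate. It does not occur for a generic Sobolev proximal step.

\subsection{Coarse spaces}
Let $\cV\subset L^2(\rho)$ be a finite-dimensional linear space that contains the constants. Let $\Vbar$ consist of the centered functions $(x,a)\mapsto\phi_a(x)-\sum_{a'}\pi_0(a'\mid x)\phi_{a'}(x)$, with every $\phi_a\in\cV$. Distances in $\|\cdot\|_\eta$ and in the $L^2(\nu)$ norm $\|\cdot\|_\nu$ are written $\dist_\eta$ and $\dist_\nu$.

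\begin{definition}\label{def:coarse}
The space $\cV$ is \emph{$\theta$-coarse} if, for every $u\in L^2(\rho)$,
\[
\dist_\eta(u,\cV)\le\theta\|Su\|\qquad\text{and}\qquad \dist_\nu(\Dbar u,\Vbar)\le\theta\|Su\| .
\]
\end{definition}
This says that functions with two derivatives are approximated to relative accuracy $\theta$ in norms involving one derivative. It does not involve $r$ or $\beta$, and we need it only for one constant value of $\theta$. Together with~\eqref{eq:T}, it gives, for an arbitrary class $\cF_v$,
\[
\dist_\eta(\cT v,\cF_v+\cV)\le\dist_\eta(v^*,\cF_v)+C\theta h^{-1}|v-v^*|_\eta .
\]
This inequality takes the place of Bellman completeness. Its last term shrinks as the iteration converges, so it leaves no error floor.

\subsection{Data-driven algorithm}\label{sec:data-alg}
The learner does not know $S$. It uses instead the squared increments of a generic transition,
\[
\cE(f)=\frac1{2\eta}\,\E\big(f(X')-f(X)\big)^2 ,
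\]
which we will show are close to $|f|_\eta^2$. Let $\cG_v$ be a class of value functions and $\cG_q$ a class of centered functions. The main example is
\begin{align}
\cG_v=\cF_v+\cV(M),\qquad \cG_q=\cF_q+\Vbar(M),\label{eq:sumclass}
\end{align}
where $\cF_v,\cF_q$ are chosen by the user, and $\cV(M),\Vbar(M)$ are the $L^2$ balls of radius $M$ in $\cV,\Vbar$. For a neural network, this means appending fixed features to the last layer.

Start from $\vh_0=0$. In round $k$, give each transition the label $y=R+(\vh_k(X')-\vh_k(X))/\eta$. Fit $\qh_k$ over $\cG_q$, and then $\vh_{k+1}$ over $\cG_v$, using the squared losses
\begin{align}
\ell_q(q)&=\big(q(X,A)-y\big)^2,\label{eq:lossq}\\
\ell_v(v)&=\Big((v-\vh_k)(X)-h\big\{y+\max_a\qh_k(X,a)-\beta_\eta\vh_k(X)\big\}\Big)^2\notag\\
&\qquad+\frac h{2\eta}\Big((v-\vh_k)(X')-(v-\vh_k)(X)\Big)^2.\label{eq:lossv}
\end{align}
Each fit uses a fresh batch of $n$ episodes. After $2N+1$ fits, return $\vh_N$, $\qh_N$ and the policy $\widehat\pi$ that is greedy for $\qh_N$. We call this \emph{two-level fitted $q$-learning}. It evaluates no derivatives and estimates none of $b$, $\Lambda$ and $\rho$.

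\section{Theoretical guarantees}\label{sec:theory}

\subsection{Technical assumptions}\label{sec:assume}

\begin{assumption}[ellipticity]\label{as:ell}
The matrix $\Lambda$ is Lipschitz, bounded and uniformly positive definite. The measure $\rho$ has a positive, locally Lipschitz density, and the reference diffusion does not explode.
\end{assumption}

\begin{assumption}[bounded relative drift]\label{as:drift}
For some $\kappa\ge1$ and all $(x,a)$,
\[
\big|\Lambda(x)^{-1/2}\big(b(x,a)-b^\rho(x)\big)\big|\le\kappa .
\]
\end{assumption}

\begin{assumption}[confinement]\label{as:lsi}
For some $\cls\ge1$ and all $f\in H^1(\rho)$ with $\|f\|=1$,
\[
\int f^2\log f^2\,d\rho\le\cls\int\nabla f^\top\Lambda\nabla f\,d\rho .
\]
\end{assumption}

\begin{assumption}[action coverage]\label{as:cov}
We have $\pi_0(a\mid x)\ge1/K$ for all $(x,a)$.
\end{assumption}

These assumptions and the bound $\eta\le\kappa^{-2}$ are in force throughout. None of the parameters has to be small. On the torus, Assumptions~\ref{as:drift} and~\ref{as:lsi} hold as soon as $b$ is bounded and $\log\rho$ is Lipschitz. The latter condition plays the role of the density regularity assumption in~\cite{Mou26}. On $\R^d$, our assumptions and those of~\cite{Mou26} are not comparable: that paper allows unconfined dynamics and unbounded relative drift, but needs a large $\beta$.

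Some confinement is necessary, and a Poincar\'e inequality is not enough. Take $d=1$, $\Lambda=1$, $p=1$, $\rho\propto\exp(-2\sqrt{1+x^2})$ and $b=b^\rho+2a$ with $a=\pm1$. Since $|b^\rho|\le1$, the controller can send the state to $+\infty$ or to $-\infty$. For the two rewards $\pm\mathbf 1\{x>x_0\}$, the optimal average rewards are $1$ and $0$, and the two regrets of any policy add up to at least $1$. As $x_0\to\infty$, no sample of fixed size distinguishes these rewards.

\subsection{Convergence of the population-level iterates}

\begin{theorem}\label{thm:stable}
There are $h_0,\omega_0,C_0>0$, depending only on $(\kappa,\cls)$, such that for all $h\le h_0$, $\beta\in[0,1]$, $k\ge0$ and $v,v'\in L^2(\rho)$,
\[
|\cT^kv-\cT^kv'|_\eta\le C_0\,e^{-\omega_0kh}\,|v-v'|_\eta .
\]
Equation~\eqref{eq:bellman} has a unique solution with $v^*\in L^2(\rho)$. It satisfies $\|Sv^*\|\le C$, and $\cT v^*-v^*$ is constant.
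\end{theorem}
\noindent The proof is in Section~\ref{sec:pf1}. The theorem allows $C_0>1$: errors may grow for a while before they decay. The decay comes from mixing of the controlled process, which is why $\beta$ plays no role. From now on we fix $h=h_0$.

\subsection{Reduction to regression}
Suppose that all members of $\cG_v$ and $\cG_q$ are bounded by $\cg\ge1$. The risk for the loss~\eqref{eq:lossq} or~\eqref{eq:lossv} is its expectation on a generic transition. The excess risk $\Ex(f)$ is the risk of $f$ minus the infimum of the risk over all measurable functions bounded by $\cg$ (centered ones, for~\eqref{eq:lossq}). We call a fit $\widehat f$ over a class $\cG$ \emph{$\varepsilon$-accurate} if it is such a function and
\begin{align}
\Ex(\widehat f)\le3\inf_{f\in\cG}\Ex(f)+\varepsilon^2 .\label{eq:sl}
\end{align}
This is the standard form of an oracle inequality in regression, and any other constant could replace $3$. Define the approximation error
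\[
\App=\sup_{\phi\in\cV(M)}\dist_\eta(v^*+\phi,\cG_v)+\sup_{w\in\Vbar(M)}\dist_\nu(q^*+w,\cG_q).
\]
For the classes~\eqref{eq:sumclass}, it is at most the approximation error of the user's classes:
\[
\App\le\inf_{v\in\cF_v}\|v-v^*\|_\eta+\inf_{q\in\cF_q}\|q-q^*\|_\nu .
\]

\begin{theorem}\label{thm:reduction}
There are $\theta_0,\eta_0,c,C>0$, depending only on $(\kappa,\cls,K)$, with the following property. Let $\beta\in[0,1]$, $\eta\le\eta_0$, $N\ge1$ and $M\ge CN$, and let $\cV$ be $\theta_0$-coarse. Suppose that all fits are $\varepsilon$-accurate and that $\Delta:=\App+\varepsilon+\cg e^{-c/\eta}\le1$. Then
\[
|\vh_N-v^*|_\eta+\|\qh_N-q^*\|_\nu+\big(g^*-g^{\widehat\pi}\big)\le C\big(\Delta+e^{-cN}\big).
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf2}. We make three comments. First, the classes need no convexity or smoothness, and the fits need not belong to them. Second, the resolution $\theta_0$ does not appear in the error, so one coarse space serves every target accuracy. Third, the MDP has effective horizon $1/(\beta\eta)$, possibly infinite, yet neither the constant nor the number of regressions depends on it.

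\subsection{Convergence of the data-driven algorithm}
The labels in~\eqref{eq:lossq} and~\eqref{eq:lossv} have variance of order $1/\eta$ and are dependent within an episode. Empirical least squares still satisfies~\eqref{eq:sl} at the usual rate.

\begin{theorem}\label{thm:stat}
Let $\cG_v\subset C^2$ and $\cG_q$ be finite, and suppose that $|v|$, $|\Lambda^{1/2}\nabla v|$, $|\cL v|$ and $|q|$ are at most $\cg$ for all their members. Let each fit minimize, over its class and up to an additive $1/n$, the empirical risk $\frac pn\sum\ell$, where the sum runs over the transitions in its batch and $n\ge2$. For $\delta\in(0,1/2)$, with probability at least $1-\delta$, all fits are $\varepsilon$-accurate with
\[
\varepsilon^2=C\,\cg^2\,\frac{\log n\cdot\log\big(N|\cG_v||\cG_q|/\delta\big)}{n\min(1,\tau)} .
\]
In particular, under the other hypotheses of Theorem~\ref{thm:reduction}, its conclusion holds with this $\varepsilon$.
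\end{theorem}
\noindent The proof is in Section~\ref{sec:pf3}. For short episodes, the effective sample size $n\tau$ is the expected observation time of a batch.

\paragraph{Examples:} Work on the torus, with the coarse space of Proposition~\ref{prop:coarse}(b) below, of dimension $m$. Let $\tau\ge1$, let $\cF_v$ be bounded in $C^2$, and let $\cF_q$ be bounded. Take $N\asymp M\asymp\log n$. In~\eqref{eq:sumclass}, replace the four summands by $s$-nets in $H^1(\rho)$ and $L^2(\nu)$. This adds $O(s)$ to $\App$, and $\cg=O(\log n)$. Up to logarithmic factors, we get the following statistical errors for every $\beta\in[0,1]$.
\begin{itemize}
\item \textbf{Parametric classes:} If the log covering numbers of $\cF_v,\cF_q$ at scale $s$ are $O(d_\cF\log(1/s))$, the error is of order $\sqrt{(d_\cF+Km)/n}$. This covers networks with smooth activations and bounded weights.
\item \textbf{Nonparametric classes:} If they are $O(s^{-w})$ for some $w>0$, the error is of order $n^{-1/(2+w)}+\sqrt{Km/n}$. The first term is the usual regression rate. It was obtained in~\cite{Mou26} for large $\beta$, convex classes and $w<1$.
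\end{itemize}

\subsection{The size of the coarse space}
Part (a) of the next result shows that coarse spaces exist whenever the drift is continuous. Parts (b) and (c) give explicit choices that use only a priori bounds.

\begin{proposition}\label{prop:coarse}
Fix $\theta>0$.
\begin{enumerate}
\item[(a)] Fix $\rho$ and a continuous drift $b$. Let $\cV_1\subset\cV_2\subset\cdots$ be finite-dimensional subspaces of $H^1(\rho)$ that contain the constants and have dense union. Then some $\cV_i$ is $\theta$-coarse for all sufficiently small $\eta$.
\item[(b)] On $\mathbb T^d$, let $b(\cdot,a)$, $\Lambda$ and $\log\rho$ be $L_0$-Lipschitz. The trigonometric polynomials of degree at most $C'/\theta$ are $\theta$-coarse for $\eta\le\eta'$. Here $C'$ depends only on $d$, $K$, $L_0$, $\kappa$ and the ellipticity constants, and $\eta'$ depends on these and on $\theta$.
\item[(c)] On $\R^d$, let $\Lambda=I$ and $\rho\propto\exp(-|x|^2/2-U)$ with $|U|,|\nabla U|\le L_0$, and let $b(\cdot,a)$ be $L_0$-Lipschitz. The polynomials of degree at most $k=\lceil C'/\theta^2\rceil$ are $\theta$-coarse for $\eta\le(2d)^{-C''}$. Here $C'$ depends only on $(\kappa,K,L_0)$, and $C''$ only on these and $\theta$. The dimension of this space is at most $(d+1)^k$.
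\end{enumerate}
\end{proposition}
\noindent The proof is in Appendix~\ref{app:coarse}. Our last result shows that the coarse space cannot be dropped, and that the exponent in (c) must grow with $\kappa$. Consider
\begin{align}
dX_t=\big(-\tfrac12X_t+\kappa A_t\,\mathbf e_1\big)dt+dB_t,\qquad A_t\in\{-1,1\},\label{eq:ou}
\end{align}
where $\mathbf e_1$ is the first coordinate vector. Take $\pi_0$ uniform, $p=1$ and $\rho=\mathcal N(0,I_d)$. The assumptions hold with $\cls=K=2$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$, and let $k$ be an integer with $1\le k<\kappa^2-2\beta$. There are $c_0,\eta_1>0$ such that the following holds for~\eqref{eq:ou} whenever $\eta\le\eta_1$. For every space $\cV$ that contains the constants and has
\[
\dim\cV<\binom{d-1+k}{k},
\]
there are a function $f\in C_c^\infty$ and a reward with $|r|\le1$ such that:
\begin{enumerate}
\item[(i)] $v^*$ lies in $\cG_v=\cV+\operatorname{span}(f)$, and $|v^*|_\eta\ge c_0$;
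\item[(ii)] every constant function $v$ solves the projected Bellman equation, in the sense that $\cB[v,q[v]]$ minus its mean is orthogonal to $\cG_v$.
\end{enumerate}
Hence, with infinite data and exact advantage functions, the iterates $\vh_j$ over $\cG_v$ remain constant functions, and their error is at least $c_0$ for all $j$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf4}. The theorem concerns projected Bellman equations; it is not an information-theoretic lower bound.

\section{Proofs}\label{sec:proofs}

We use two standard facts. First, Assumption~\ref{as:lsi} implies a spectral gap and hypercontractivity~\cite[Proposition~5.1.3 and Theorem~5.2.3]{BGL14}:
\begin{align}
\sd(Q_tf)\le e^{-t/\cls}\sd(f),\qquad \|Q_tf\|_{s'}\le\|f\|_s\quad\text{if }1<s<s'\text{ and } e^{2t/\cls}\ge\tfrac{s'-1}{s-1}.\label{eq:hyper}
\end{align}
Second, by Girsanov's theorem, the law of any controlled process on $[0,t]$ has a density $Z$ with respect to that of the reference diffusion with the same starting point. It is the stochastic exponential of a continuous martingale whose quadratic variation is at most $\kappa^2t$. Writing $\widetilde\E$ for expectation under the reference law, we have
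\begin{align}
\widetilde\E Z^s\le e^{s(s-1)\kappa^2t/2}\qquad\text{for }s\ge1\text{ or }s\le0 .\label{eq:girsanov}
\end{align}
The following consequences are proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
For $f\in L^2(\rho)$:
\begin{enumerate}
\item[(a)] $\sd(f)^2\le2\cls|f|_\eta^2\le4\cls^2\|Sf\|^2$.
\item[(b)] $\|\Dbar f\|_\nu\le\big\|\max_a|D^af|\big\|\le2\kappa|f|_\eta$.
\item[(c)] If $f$ is bounded and $2\kappa^2\eta\le s\le1$, then
\[
\big|\cE(f)-|f|_\eta^2\big|\le s|f|_\eta^2+4\kappa\eta^{-1/2}e^{-s^2/(64\kappa^2\eta)}\|f\|_\infty^2 .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:stable}}\label{sec:pf1}
The first lemma says that all policies mix in the norm of the data distribution.

\begin{lemma}\label{lem:mix}
There are $\Cmix\ge1$ and $\omega\in(0,1]$, depending only on $(\kappa,\cls)$, such that every product $\cP=P^{\pi_1}\cdots P^{\pi_j}$ satisfies
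\[
\|\cP f\|\le\Cmix\|f\|,\qquad \sd(\cP f)\le\Cmix e^{-\omega j\eta}\sd(f).
\]
\end{lemma}

The second transfers this to the linearizations of $\cT$, which are not Markov operators. Put
\[
\Phi^\pi=J\big((1-h\beta_\eta)I+hD^\pi\big).
\]

\begin{lemma}\label{lem:linear}
There are $h_0,\omega_0,C_0>0$, depending only on $(\kappa,\cls)$, such that for $h\le h_0$ and any policies $\pi_1,\dots,\pi_k$,
\[
|\Phi^{\pi_k}\cdots\Phi^{\pi_1}f|_\eta\le C_0e^{-\omega_0kh}|f|_\eta .
\]
\end{lemma}
\noindent We prove these lemmas in Sections~\ref{sec:pfmix} and~\ref{sec:pflin}, after deducing the theorem.

For two vectors $y,y'$ with maximizers $a,a'$, the difference of their maxima lies between $y_{a'}-y'_{a'}$ and $y_a-y'_a$. Applying this at each state in~\eqref{eq:T}, we find a measurable randomized policy $\pi$, depending on $v$ and $v'$, such that
\begin{align}
\cT v-\cT v'=\Phi^\pi(v-v').\label{eq:linearize}
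\end{align}
The stability bound now follows from Lemma~\ref{lem:linear}.

The map $\cT$ is well defined on $L^2(\rho)$ modulo constants. This space is complete under $|\cdot|_\eta$, by Lemma~\ref{lem:basic}(a) and the boundedness of $S$. A power of $\cT$ is a contraction, so $\cT$ has a unique fixed point there. Since $J$ is invertible and fixes constants, $\cT v-v$ is constant exactly when $\cB[v,q[v]]$ is constant. Hence~\eqref{eq:bellman} has a unique solution.

Finally, take $h=h_0$. We have $|\cT0|_\eta\le\sqrt h$, and summing the differences $\cT^{k+1}0-\cT^k0$ gives $|v^*|_\eta\le C$. By~\eqref{eq:bellman}, the mean-zero function $Sv^*$ equals $\max_a\{r+D^av^*\}-\beta_\eta v^*$ up to a constant. Lemma~\ref{lem:basic} then gives $\|Sv^*\|\le C$. \qed

\subsubsection{Proof of Lemma~\ref{lem:mix}}\label{sec:pfmix}
Call $t=j\eta$ the duration of $\cP$. The adjoint $\cP^*$ propagates densities with respect to $\rho$. It preserves integrals and does not increase the $L^1$ norm. Put $\Gamma=e^{2\kappa^2\cls}$, and fix a multiple $t_0$ of $\eta$ in $[\cls,2\cls]$.

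\paragraph{Densities stay in $L^2$:} H\"older's inequality and~\eqref{eq:girsanov} give
\[
|\cP f|^2\le e^{\kappa^2t}Q_t(f^2),\qquad |\cP f|\le e^{\kappa^2t}\big(Q_t|f|^{3/2}\big)^{2/3}.
\]
The first bound gives $\|\cP f\|\le\Gamma\|f\|$ for $t\le t_0$. For $t=t_0$, the second bound and~\eqref{eq:hyper} with $(s,s')=(4/3,8/3)$ give $\|\cP f\|_4\le\Gamma\|f\|_2$. By duality and interpolation,
\[
\|\cP^*\mu\|_2\le\Gamma\|\mu\|_{4/3}\le\Gamma\|\mu\|_1^{1/2}\|\mu\|_2^{1/2}\le\tfrac14\|\mu\|_2+\Gamma^2\|\mu\|_1 .
\]
Iterating, for every duration that is a positive multiple of $t_0$,
\begin{align}
\|\cP^*\mu\|_2\le\tfrac14\|\mu\|_2+2\Gamma^2\|\mu\|_1 .\label{eq:LY}
\end{align}
Therefore $\|\cP f\|\le3\Gamma^3\|f\|$ for every duration.

\paragraph{Densities overlap:} Let $t_1$ be the smallest multiple of $t_0$ with $16\Gamma^2e^{-t_1/\cls}\le1/8$. Then $t_1\le11\kappa^2\cls^2$. Put $\epsilon_0=\exp(-11\kappa^4\cls^2)/64$, and let $\cP$ have duration $t_1$.

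Let $\mu_0$ be a probability density with $\|\mu_0\|_2\le16\Gamma^2$. By~\eqref{eq:hyper}, $\|Q_{t_1}\mu_0-1\|\le1/8$. So the reference diffusion started from $\mu_0$ ends in any given set $F$ with $\rho(F)\ge1/4$ with probability at least $1/8$. By Cauchy--Schwarz and~\eqref{eq:girsanov} with $s=-1$, the controlled process ends in $F$ with probability at least $e^{-\kappa^2t_1}/64\ge\epsilon_0$. It follows that $\rho\{\cP^*\mu_0<\epsilon_0\}<1/4$.

Now let $\mu\ne0$ have mean zero and $\|\mu\|_2\le8\Gamma^2\|\mu\|_1$. Apply the previous paragraph to the densities $2\mu_\pm/\|\mu\|_1$. Their images are both at least $\epsilon_0$ on a set of measure at least $1/2$. Hence
\begin{align}
\|\cP^*\mu\|_1\le(1-\epsilon_0/2)\|\mu\|_1 .\label{eq:doeblin}
\end{align}

\paragraph{A contracting norm:} Let $\|\mu\|_*=\|\mu\|_1+\epsilon_1\|\mu\|_2$, where $\epsilon_1=\epsilon_0/(8\Gamma^2)$, and let $\mu$ have mean zero. If $\|\mu\|_2\le8\Gamma^2\|\mu\|_1$, then~\eqref{eq:LY} and~\eqref{eq:doeblin} give
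\[
\|\cP^*\mu\|_*\le(1-\epsilon_0/4)\|\mu\|_1+\tfrac14\epsilon_1\|\mu\|_2 .
\]
Otherwise~\eqref{eq:LY} gives $\|\cP^*\mu\|_2\le\frac12\|\mu\|_2$, and so
\[
\|\cP^*\mu\|_*\le\|\mu\|_1+\tfrac12\epsilon_1\|\mu\|_2\le(1-\epsilon_0/4)\|\mu\|_1+\tfrac34\epsilon_1\|\mu\|_2 .
\]
In both cases $\|\cP^*\mu\|_*\le(1-\epsilon_0/4)\|\mu\|_*$. Split a product of any duration $t$ into blocks of duration $t_1$ and a remainder. For mean-zero $\mu$, this gives
\[
\|\cP^*\mu\|_2\le6\Gamma^3\epsilon_1^{-1}(1-\epsilon_0/4)^{\lfloor t/t_1\rfloor}\|\mu\|_2 .
\]
The second claim of the lemma follows by duality. \qed

\subsubsection{Proof of Lemma~\ref{lem:linear}}\label{sec:pflin}
Let $e_0=f$ and $e_{j+1}=\Phi^{\pi_{j+1}}e_j$. Write $D_j=D^{\pi_{j+1}}$ and $d_j=e_{j+1}-e_j$, so that
\begin{align}
d_j+hSe_{j+1}=h(D_j-\beta_\eta)e_j .\label{eq:imex}
\end{align}
Set $L=2\kappa+3\sqrt{\cls}$, $\omega_0=\omega/8$ and $w_j=e^{2\omega_0jh}$, and assume $L^2h\le1$. We prove two estimates and then combine them.

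\paragraph{An energy estimate:} Since $\beta_\eta\le2$, Lemma~\ref{lem:basic} gives $\sd((D_j-\beta_\eta)e_j)\le L|e_j|_\eta$. Pair~\eqref{eq:imex} with the mean-zero function $2Se_{j+1}$ and use Young's inequality:
\[
|e_{j+1}|_\eta^2+|d_j|_\eta^2+h\|Se_{j+1}\|^2\le(1+L^2h)|e_j|_\eta^2 .
\]
For any $u$, expanding $\|Su-2L^2(u-\int u\,d\rho)\|^2\ge0$ gives $\|Su\|^2\ge4L^2|u|_\eta^2-4L^4\sd(u)^2$. Hence
\[
(1+4L^2h)|e_{j+1}|_\eta^2+|d_j|_\eta^2\le(1+L^2h)|e_j|_\eta^2+4L^4h\sd(e_{j+1})^2 .
\]
Multiply by $w_{j+1}$, note that $e^{2\omega_0h}(1+L^2h)\le1+3L^2h$, and sum over $j<k$:
\begin{align}
w_k|e_k|_\eta^2+\sum_{j<k}w_j|d_j|_\eta^2\le4|e_0|_\eta^2+4L^4h\sum_{j=1}^kw_j\sd(e_j)^2 .\label{eq:energy}
\end{align}

\paragraph{Comparison with a Markov evolution:} Equation~\eqref{eq:imex} can also be written as
\[
(I-h\cA^{\pi_{j+1}})e_{j+1}=(1-h\beta_\eta)e_j-hD_jd_j .
\]
With $s=h/(h+\eta)$, we have $(I-h\cA^\pi)^{-1}=(1-s)\sum_{i\ge0}s^i(P^\pi)^i$, and the series converges by Lemma~\ref{lem:mix}. A product of $i$ such resolvents is therefore a mixture of products of transition operators, whose length is a sum of $i$ independent geometric variables. By Lemma~\ref{lem:mix}, it multiplies $\sd$ by at most
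\[
\Cmix\Big(1+h\,\frac{1-e^{-\omega\eta}}\eta\Big)^{-i}\le\Cmix(1+h\omega/2)^{-i}\le\Cmix e^{-2\omega_0ih}.
\]
Unroll the recursion, using $0\le1-h\beta_\eta\le1$ and Lemma~\ref{lem:basic}(b):
\[
\sd(e_j)\le\Cmix e^{-2\omega_0jh}\sd(e_0)+2\kappa\Cmix h\sum_{i<j}e^{-2\omega_0(j-i)h}|d_i|_\eta .
\]
Multiply by $\sqrt{w_j}$ and apply Young's convolution inequality, with $h\sum_{i\ge1}e^{-\omega_0ih}\le1/\omega_0$:
\begin{align}
h\sum_{j=1}^kw_j\sd(e_j)^2\le\frac{\Cmix^2}{\omega_0}\sd(e_0)^2+\frac{8\kappa^2\Cmix^2}{\omega_0^2}\,h\sum_{j<k}w_j|d_j|_\eta^2 .\label{eq:gain}
\end{align}

\paragraph{Conclusion:} Let $h_0=\omega_0^2/(32L^4\kappa^2\Cmix^2)$, and substitute~\eqref{eq:gain} into~\eqref{eq:energy}. For $h\le h_0$, the terms in $d_j$ on the right are absorbed by those on the left. With Lemma~\ref{lem:basic}(a), we obtain
\[
w_k|e_k|_\eta^2\le\big(4+8L^4\Cmix^2\cls/\omega_0\big)|e_0|_\eta^2 ,
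\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:reduction}}\label{sec:pf2}
Let $\cV$ be $\theta$-coarse, with $\theta\le1/2$ to be chosen. The constants $C$ below do not depend on $\theta$. Write $\cU_k=\cU[\vh_k,\qh_k]$, and
\[
e_k=\vh_k-v^*,\qquad \zeta_k=\|\qh_k-q[\vh_k]\|_\nu,\qquad \xi_k=\|\vh_{k+1}-\cU_k\|_\eta,\qquad x_k=|e_k|_\eta+\zeta_k .
\]
The next lemma, proved in Section~\ref{sec:pfreg}, converts~\eqref{eq:sl} into bounds on $\zeta_k$ and $\xi_k$.

\begin{lemma}\label{lem:reg}
There are $c_\theta,\eta_\theta>0$, depending only on $(\theta,\kappa)$, such that for $\eta\le\eta_\theta$,
\begin{align*}
\zeta_k&\le2\dist_\nu(q[\vh_k],\cG_q)+\varepsilon,\\
\xi_k&\le C\big\{\dist_\eta(\cU_k,\cG_v)+\theta|\cU_k-\vh_k|_\eta+\varepsilon+\cg e^{-c_\theta/\eta}\big\}.
\end{align*}
\end{lemma}
\noindent In the theorem we take $\eta_0\le\eta_\theta$ and $c\le c_\theta$.

\paragraph{The targets differ from the truth by a smooth function:} Let $\chi_k=\max_a\qh_k(\cdot,a)-\max_aq[\vh_k](\cdot,a)$. Assumption~\ref{as:cov} gives $\|\chi_k\|\le\sqrt K\zeta_k$. By~\eqref{eq:linearize}, there is a policy $\pi_{k+1}$ such that, up to an additive constant,
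\begin{align}
u_k:=\cU_k-v^*=\Phi^{\pi_{k+1}}e_k+hJ\chi_k .\label{eq:uk}
\end{align}
The operator $SJ$ has norm at most $1/h$ and annihilates constants. Lemma~\ref{lem:basic} therefore gives
\begin{align}
\|Su_k\|+|u_k|_\eta+\sd(u_k)\le Cx_k ,\qquad |\cU_k-\vh_k|_\eta\le Cx_k.\label{eq:smooth}
\end{align}

\paragraph{One round:} Let $\phi_k\in\cV$ and $w_k\in\Vbar$ be best approximations of $u_k$ and $\Dbar u_k$, in the norms of Definition~\ref{def:coarse}. Suppose that
\begin{align}
\|\phi_k\|\le M,\qquad \|w_k\|_\nu\le M.\label{eq:radius}
\end{align}
Comparing $\cU_k$ with $v^*+\phi_k$ gives $\dist_\eta(\cU_k,\cG_v)\le\App+C\theta x_k$. Moreover,
\[
q[\vh_{k+1}]=q^*+\Dbar u_k+\Dbar(\vh_{k+1}-\cU_k),
\]
so comparing with $q^*+w_k$ gives $\dist_\nu(q[\vh_{k+1}],\cG_q)\le\App+C\theta x_k+2\kappa\xi_k$. By Lemma~\ref{lem:reg},
\begin{align}
\xi_k+\zeta_{k+1}\le C(\Delta+\theta x_k).\label{eq:oneround}
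\end{align}
For the first fit, $q[\vh_0]=q^*-\Dbar v^*$ and $\|Sv^*\|\le C$. The same comparison gives $x_0\le C$, provided $M\ge C$.

\paragraph{Closing the recursion:} Let $\alpha=e^{-\omega_0h/2}$. By~\eqref{eq:uk}, we have $|e_{j+1}-\Phi^{\pi_{j+1}}e_j|_\eta\le C(\zeta_j+\xi_j)$. If~\eqref{eq:radius} holds in all rounds $j<k$, then Lemma~\ref{lem:linear} and~\eqref{eq:oneround} give
\[
x_k\le C_1\alpha^{2k}+C_1\sum_{j<k}\alpha^{2(k-j)}(\Delta+\theta x_j),
\]
where $C_1\ge1$ does not depend on $\theta$. Put $C_2=2C_1/(1-\alpha)$ and choose $\theta=\theta_0:=1/C_2$. We claim that
\begin{align}
x_k\le C_2(\alpha^k+\Delta)\qquad\text{for }k\le N.\label{eq:claim}
\end{align}
If this holds for all $j<k$, the preceding display is at most
\[
C_1\alpha^k+\frac{C_1}{1-\alpha}\big\{\Delta+\theta C_2(\alpha^k+\Delta)\big\}\le C_2(\alpha^k+\Delta).
\]

To complete the induction, we check~\eqref{eq:radius} in round $k<N$, assuming it in earlier rounds and assuming $x_j\le2C_2$ for $j\le k$. Since $J$ preserves means and $S$ maps into mean-zero functions,
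\[
\int\cU_j\,d\rho=(1-h\beta_\eta)\int\vh_j\,d\rho+h\int\big(r^{\pi_0}+D^{\pi_0}\vh_j+\max_a\qh_j\big)\,d\rho .
\]
The last integral is at most $C(1+x_j)\le C$ in absolute value. Also, $\xi_j\le C$ for $j<k$ by~\eqref{eq:oneround}. Hence $|\int\cU_k\,d\rho|\le C(k+1)$. With~\eqref{eq:smooth}, this gives $\|\phi_k\|\le C(k+1)$ and $\|w_k\|_\nu\le C$. So~\eqref{eq:radius} holds when $M\ge CN$, and~\eqref{eq:claim} follows. Since $\|\qh_N-q^*\|_\nu\le\zeta_N+2\kappa|e_N|_\eta$, both estimation errors are bounded as claimed.

\paragraph{The greedy policy:} Let $\mathrm{gap}(x,a)=\max_{a'}q^*(x,a')-q^*(x,a)\ge0$. By~\eqref{eq:bellman},
\[
r(x,a)=g^*-\mathrm{gap}(x,a)-\eta^{-1}\big(P^av^*-e^{\beta\eta}v^*\big)(x).
\]
Follow any Markov policy $\pi$ from $X_0\sim\rho$. Lemma~\ref{lem:mix} gives $\E|f(X_{j\eta})|\le\Cmix\|f\|$ for all $f$ and $j$. In the discounted sum, the terms in $v^*$ telescope to a multiple of $\int v^*d\rho=0$. In the time average, they vanish in the limit. So $g^*-g^\pi$ is an average, or an upper limit of averages, of the numbers $\E\,\mathrm{gap}(X_{j\eta},A_{j\eta})$. This shows that $g^*=\sup_\pi g^\pi$. For the greedy policy, $\mathrm{gap}(x,\widehat\pi(x))\le2\max_a|\qh_N-q^*|(x,a)$, and therefore $g^*-g^{\widehat\pi}\le2\Cmix\sqrt K\,\|\qh_N-q^*\|_\nu$. \qed

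\subsubsection{Proof of Lemma~\ref{lem:reg}}\label{sec:pfreg}
The conditional mean of $y$ given $(X,A)$ is $q[\vh_k](X,A)$ plus a function of $X$. Functions of $X$ are orthogonal to centered functions. So on centered functions, the risk of~\eqref{eq:lossq} is $\|q-q[\vh_k]\|_\nu^2$ plus a constant. Then~\eqref{eq:sl} gives $\zeta_k^2\le3\dist_\nu(q[\vh_k],\cG_q)^2+\varepsilon^2$, which implies the first bound.

Put $\|f\|_h^2=\|f\|^2+h|f|_\eta^2$. Up to an additive constant, the risk of~\eqref{eq:lossv} is
\[
\|v-\vh_k\|^2-2h\ip{\cB[\vh_k,\qh_k]}{v-\vh_k}+h\,\cE(v-\vh_k).
\]
Because $(I+hS)(\cU_k-\vh_k)=h\cB[\vh_k,\qh_k]$, this differs by another constant from
\[
\mathcal R(v):=\|v-\cU_k\|_h^2+h\big\{\cE(v-\vh_k)-|v-\vh_k|_\eta^2\big\}.
\]
Apply Lemma~\ref{lem:basic}(c) with $s=\theta^2\le1/4$. For small $\eta$ and every $v$ bounded by $\cg$, we get
\[
\tfrac12\|v-\cU_k\|_h^2-\sigma^2\le\mathcal R(v)\le\tfrac32\|v-\cU_k\|_h^2+\sigma^2,\qquad
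\sigma^2:=2\theta^2|\cU_k-\vh_k|_\eta^2+\cg^2e^{-2c_\theta/\eta}.
\]
In particular, the infimum of $\mathcal R$ over such functions is at least $-\sigma^2$. Now~\eqref{eq:sl} gives
\[
\|\vh_{k+1}-\cU_k\|_h^2\le9\inf_{v\in\cG_v}\|v-\cU_k\|_h^2+12\sigma^2+2\varepsilon^2 .
\]
The second bound follows, since $h\|f\|_\eta^2\le\|f\|_h^2\le\|f\|_\eta^2$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}\label{sec:pf3}
Consider one fit over a class $\cG$, and condition on the earlier batches. Let $\mathsf Q$ be the quadratic part of the risk. Thus $\mathsf Q(\varphi)=\|\varphi\|_\nu^2$ for~\eqref{eq:lossq}, and $\mathsf Q(\varphi)=\|\varphi\|^2+h\cE(\varphi)$ for~\eqref{eq:lossv}. The midpoint of two members $f,f'$ of $\cG$ has nonnegative excess risk, so the parallelogram law gives
\begin{align}
\mathsf Q(f-f')\le2\Ex(f)+2\Ex(f').\label{eq:par}
\end{align}
Let $W$ be $p$ times the sum of $\ell(f)-\ell(f')$ over one episode. Then $\E W=\Ex(f)-\Ex(f')$. The next lemma is proved in Appendix~\ref{app:moments}.

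\begin{lemma}\label{lem:moments}
With $\bar\tau=\min(1,\tau)$,
\[
\E W^2\le\frac{C\cg^2\log n}{\bar\tau}\,\mathsf Q(f-f')+\frac{C\cg^4}n,\qquad \|W\|_{\psi_1}\le\frac{C\cg^2}{\sqrt{\bar\tau}} .
\]
\end{lemma}

We use the following Bernstein inequality, a special case of~\cite[Theorem~4]{Ada08}. For $t\ge1$, with probability at least $1-4e^{-t}$, the mean $\overline W$ of $n\ge2$ independent copies of $W$ satisfies
\[
|\overline W-\E W|\le C\sqrt{t\,\E W^2/n}+C\|W\|_{\psi_1}\,t\log n/n ,
\]
with $C$ universal. Take $t=\log(12N|\cG|^2/\delta)$. By Lemma~\ref{lem:moments}, Young's inequality and a union bound, with probability at least $1-\delta/(3N)$,
\[
|\overline W-\E W|\le\tfrac14\mathsf Q(f-f')+\tfrac14\varepsilon^2\qquad\text{for all }f,f'\in\cG .
\]
For the fitted function $f=\widehat f$, we have $\overline W\le1/n\le\varepsilon^2/4$. With~\eqref{eq:par}, this gives
\[
\Ex(\widehat f)-\Ex(f')\le\tfrac12\Ex(\widehat f)+\tfrac12\Ex(f')+\tfrac12\varepsilon^2 ,
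\]
which is~\eqref{eq:sl}. A union bound over the $2N+1$ fits finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf4}
Let $m_0=\binom{d-1+k}k$, and write $\cA^\pm$ for the operators of the actions $\pm1$. Consider the bilinear form $\mathfrak a_\eta(f,\varphi)=\ip{(\beta_\eta-\cA^+)f}{\varphi}$. For $f\in C_c^\infty$, It\^o's formula and integration by parts show that, as $\eta\to0$,
\[
\mathfrak a_\eta(f,f)\to\mathfrak a(f):=\beta\|f\|^2+\tfrac12\|\nabla f\|^2-\kappa\ip{\partial_1f}f .
\]
For $f=e^{\kappa x_1}\phi(x_2,\dots,x_d)$ with $\phi$ a polynomial,
\[
\mathfrak a(f)=\|e^{\kappa x_1}\|^2\big\{(\beta-\kappa^2/2)\|\phi\|^2+\tfrac12\|\nabla\phi\|^2\big\}.
\]
If $\phi\neq0$ has degree at most $k$, then $\|\nabla\phi\|^2\le k\|\phi\|^2$, and so $\mathfrak a(f)<0$. These polynomials form a space of dimension $m_0$. If $\phi\neq0$ is a combination of Hermite polynomials of degrees above $\kappa^2$, then $\mathfrak a(f)>0$. The form $\mathfrak a$ is continuous on $H^1(\rho)$, so we may multiply by a wide smooth cutoff. This gives spaces $E_-,E_+\subset C_c^\infty$ of dimension $m_0$, on which $\mathfrak a_\eta(f,f)$ is negative definite and positive definite respectively, for all $\eta\le\eta_1$.

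Since $\dim\cV<m_0$, there are nonzero $f_\pm\in E_\pm$ with $\mathfrak a_\eta(f_\pm,\varphi)=0$ for all $\varphi\in\cV$. They are linearly independent, because the form has opposite signs on them. By continuity, the segment between them contains some $f\ne0$ with $\mathfrak a_\eta(f,f)=0$. Thus
\begin{align}
\psi:=(\beta_\eta-\cA^+)f\quad\text{is orthogonal to}\quad\cG_v=\cV+\operatorname{span}(f).\label{eq:orth}
\end{align}
On the fixed finite-dimensional space $E_-+E_+$, $\sd$ is a norm. By It\^o's formula, it controls $\|f\|_\infty$ and $\|\cA^\pm f\|_\infty$ uniformly in $\eta$. We may therefore scale $f$ so that $\sd(f)=2c_0$, $|\psi|\le1/2$ and $|(\cA^+-\cA^-)f|\le1$, with $c_0>0$ independent of $\eta$ and $\cV$.

Define $r(x,a)=a/2+\psi(x)$. Then
\[
\max_a\{r+\cA^af\}-\beta_\eta f=\max_a\{a/2+(\cA^a-\cA^+)f\}=1/2 .
\]
So $v^*=f-\int f\,d\rho$, and Lemma~\ref{lem:basic}(a) gives $|v^*|_\eta\ge c_0$. This proves (i). For a constant function $v$, we have $\cB[v,q[v]]=1/2-\beta_\eta v+\psi$, and (ii) follows from~\eqref{eq:orth}. Finally, let $\vh_j$ be constant. For $\varphi\in\cG_v$, the risk of $\vh_j+\varphi$ is $\|\varphi-h(1/2-\beta_\eta\vh_j)\|^2+h\cE(\varphi)$ plus a constant. Its only minimizer is a constant function. \qed

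\section{Discussion}\label{sec:discussion}
For confined elliptic diffusions, long horizons do not separate RL from regression. Monotonicity of the Bellman residual can be replaced by smoothing and mixing, at the price of a fixed number of extra features. Several questions remain.
\begin{itemize}
\item Our constants are exponential in $\kappa^4\cls^2$. Some exponential dependence should be expected: in~\eqref{eq:ou}, a constant action moves the state to a region that has mass about $e^{-2\kappa^2}$ under the data. Still, there is a wide gap between the polynomial degree that we prove sufficient and the degree of order $\kappa^2$ in Theorem~\ref{thm:lower}.
\item Assumption~\ref{as:drift} excludes unbounded irreversible drifts, such as rotations in linear systems. The update~\eqref{eq:T} is then no longer smoothing. The same difficulty arises when the noise covariance is controlled. Continuous action spaces would also need a substitute for Assumption~\ref{as:cov}.
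\item Our coarse spaces are chosen from a priori bounds. Since they do not depend on the rewards, one could try to learn much smaller ones from reward-free trajectories.
\end{itemize}

\appendix

\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
By~\eqref{eq:hyper}, the spectrum of $S$ on mean-zero functions lies above $(1-e^{-\eta/\cls})/\eta\ge1/(2\cls)$. This gives (a).

Let $\partial f=f(X_\eta)-f(X_0)$, and let $Z$ be the one-step density for action $a$. Then
\[
D^af(x)=\eta^{-1}\,\widetilde\E_x[(Z-1)\,\partial f],\qquad \widetilde\E_x(Z-1)^2\le e^{\kappa^2\eta}-1\le2\kappa^2\eta .
\]
Hence $\max_a|D^af(x)|^2\le2\kappa^2\eta^{-1}\widetilde\E_x(\partial f)^2$. For $X_0\sim\rho$, we have $\widetilde\E(\partial f)^2=2\eta|f|_\eta^2$. This gives the second inequality in (b). The first holds because centering does not increase the $L^2(\nu)$ norm.

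For (c), let $Z$ be the density for the sampled action, so that $\cE(f)-|f|_\eta^2=(2\eta)^{-1}\widetilde\E[(Z-1)(\partial f)^2]$. The event $\{|Z-1|\le s\}$ contributes at most $s|f|_\eta^2$. On its complement, $|\log Z|>s/2$, so the martingale part of $\log Z$ exceeds $s/4$ in absolute value. This has probability at most $2e^{-s^2/(32\kappa^2\eta)}$. Cauchy--Schwarz and the bound $(\partial f)^2\le4\|f\|_\infty^2$ give the remaining term. \qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}
Extend the episode to an infinite path, independent of its number $T$ of transitions. Write $\partial_ju=u(X_{(j+1)\eta})-u(X_{j\eta})$. For $u\in\cG_v\cup\{0\}$, It\^o's formula writes $\partial_ju$ as a term bounded by $(1+\kappa)\cg\eta$, plus a stochastic integral with quadratic variation at most $\cg^2\eta$. In particular, $\partial_ju/\sqrt\eta$ is conditionally sub-Gaussian with parameter $C\cg$. Let $m_j$ be the stochastic integral for $u=\vh_k$.

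Put $\varphi=f-f'$, and let $\varphi_j$ be its value at the $j$th state or state-action pair. For the loss~\eqref{eq:lossv}, the $j$th loss difference is $Y_j=Y_j^{(1)}+Y_j^{(2)}+Y_j^{(3)}$, where
\[
|Y_j^{(1)}|\le C\cg|\varphi_j|,\qquad Y_j^{(2)}=-\frac{2h}\eta\varphi_jm_j,\qquad Y_j^{(3)}=\frac h{2\eta}\,\partial_j\varphi\cdot\partial_j(f+f'-2\vh_k).
\]
For the loss~\eqref{eq:lossq}, the same holds with $1$ in place of $h$ and with $Y_j^{(3)}=0$.

\paragraph{Second moment:} For real numbers $z_j$, put $\tilde z_j=(1-p)^{j/2}z_j$. Schur's test gives
\[
\E_T\Big(p\sum_{j<T}z_j\Big)^2=p^2\sum_{i,j}(1-p)^{|i-j|/2}\tilde z_i\tilde z_j\le4p\sum_j(1-p)^jz_j^2 .
\]
So the episode sums of $pY^{(1)}$ and $pY^{(3)}$ have second moments at most four times those of $Y^{(1)}$ and $Y^{(3)}$ on a generic transition. For $Y^{(1)}$, this is at most $C\cg^2\mathsf Q(\varphi)$. For $Y^{(3)}$, split according to whether $|\partial(f+f'-2\vh_k)|$ exceeds $C\cg\sqrt{\eta\log n}$. The sub-Gaussian bounds give at most $C\cg^2(\log n)\mathsf Q(\varphi)+C\cg^4/n$. The terms $Y_j^{(2)}$ are martingale differences, so
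\[
\E\Big(p\sum_{j<T}Y_j^{(2)}\Big)^2\le4\cg^2\,\frac p\eta\,\mathsf Q(\varphi)=\frac{4\cg^2}\tau\,\mathsf Q(\varphi).
\]
Adding the three contributions proves the first bound.

\paragraph{Orlicz norm:} Given the past, $Y_j^{(1)}+Y_j^{(3)}$ has $\psi_1$ norm at most $C\cg^2$. Also, $Y_j^{(2)}$ is centered and sub-Gaussian with variance parameter $C\cg^4/\eta$. By Cauchy--Schwarz, for $|s|\le c/\cg^2$,
\[
\E\big[e^{sY_j}\mid\text{past}\big]\le\exp\big(C|s|\cg^2+Cs^2\cg^4/\eta\big).
\]
Take $s=\pm pt$ with $t=c'\sqrt{\bar\tau}/\cg^2$. Since $p\bar\tau/\eta\le1$, the right side is at most $e^{p/4}$ when $c'$ is small. Therefore
\[
\E e^{\pm tW}\le\sum_{j\ge1}p(1-p)^{j-1}e^{jp/4}\le3 ,
\]
and $\|W\|_{\psi_1}\le C/t$. \qed

\section{Proof of Proposition~\ref{prop:coarse}}\label{app:coarse}
Since $\cV$ contains the constants, we may take $u$ with mean zero and $\|Su\|=1$. Let $u'=(-\cL)^{-1}Su$, with mean zero, so that $\|\cL u'\|=1$. For $\lambda>0$, the number $s=(1-e^{-\eta\lambda})/\eta$ satisfies $s\le1/\eta$ and $0\le1/s-1/\lambda\le\eta$. The spectral theorem thus gives $\|u-u'\|_\eta^2\le2\eta$.

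Fix an action $a_0$. For any $\psi$, the function $\Dbar\psi$ is the centered version of $(\cA^a-\cA^{a_0})\psi$. By Lemma~\ref{lem:basic}(b), it suffices to find a smooth $\psi$ with two properties. It should be close in $H^1(\rho)$ to both $u'$ and $\cV$. In addition, each $(\cA^a-\cA^{a_0})\psi$ should be close to $\cV$ in $L^2(\rho)$. The errors in Definition~\ref{def:coarse} are then bounded by these errors and $\sqrt\eta$, times a constant that depends only on $\kappa$, $K$ and the upper bound on $\Lambda$.

Let $\cL^a=b(\cdot,a)^\top\nabla+\frac12\operatorname{Tr}(\Lambda\nabla^2)$. By It\^o's formula,
\begin{align}
\cA^a\psi(x)-\cL^a\psi(x)=\frac1\eta\int_0^\eta\E^a_x\big[\cL^a\psi(X_t)-\cL^a\psi(x)\big]\,dt .\label{eq:ito}
\end{align}
When this remainder is small, we may replace $(\cA^a-\cA^{a_0})\psi$ by $\psi_a:=(b(\cdot,a)-b(\cdot,a_0))^\top\nabla\psi$.

\paragraph{Part (a):} Assumption~\ref{as:lsi} makes the squares of the functions in the unit ball of $H^1(\rho)$ uniformly integrable. With Rellich's theorem on balls, this shows that $H^1(\rho)$ embeds compactly in $L^2(\rho)$. The possible functions $u'$ are bounded in $H^1(\rho)$, and any difference $f$ of two of them satisfies $\ip f{-\cL f}\le2\|f\|$. They therefore form a precompact subset of $H^1(\rho)$.

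Choose a sufficiently fine finite net of this set, consisting of functions $\psi\in C_c^\infty$. Each $\cL^a\psi$ is bounded and continuous, so~\eqref{eq:ito} tends to zero in $L^2(\rho)$ as $\eta\to0$. For large $i$, the finitely many functions $\psi$ and $\psi_a$ are as close to $\cV_i$ as required.

\paragraph{Part (b):} The operator $\rho\cL$ is uniformly elliptic and in divergence form, with Lipschitz coefficients. The $H^2$ estimate for such operators~\cite[Theorem~8.8]{GT01} gives $\|u'\|_{H^2}\le C'(\|u'\|_{H^1}+\|\cL u'\|)\le C'$. Let $\psi$ be the Fourier truncation of $u'$ at degree $k$. Then $\|u'-\psi\|_{H^1}\le C'/k$ and $\|\psi\|_{H^2}\le C'$. Since $b$ is Lipschitz, $\|\psi_a\|_{H^1}\le C'$, so $\psi_a$ is within $C'/k$ of its own truncation in $L^2$. Finally, $\cL^a\psi$ is Lipschitz with a constant $C_k$, so~\eqref{eq:ito} is $O(C_k\sqrt\eta)$. Choose $k$ of order $1/\theta$, and then $\eta$ small.

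\paragraph{Part (c):} The density of $\rho$ with respect to the standard Gaussian measure $\gamma$ lies between $e^{-2L_0}$ and $e^{2L_0}$. So the $L^2$ norms of $\rho$ and $\gamma$ are equivalent, and $\rho$ satisfies a Poincar\'e inequality, with constants independent of $d$. In particular, $\|u'\|_{H^1(\rho)}\le C'$.

Let $\cL_\gamma f=\operatorname{Tr}\nabla^2f-x^\top\nabla f$. Then $\cL_\gamma u'=2\cL u'+\nabla U^\top\nabla u'$, and hence $\|\cL_\gamma u'\|_{L^2(\gamma)}\le C'$. Write $u'=\sum_ju_j$ for the Hermite expansion, so that $\sum_jj^2\|u_j\|_{L^2(\gamma)}^2\le C'$. For $\psi=\sum_{j\le k}u_j$, this gives
\[
\|u'-\psi\|_{H^1(\gamma)}^2\le C'/k,\qquad \int\|\nabla^2\psi\|_{\mathrm F}^2\,d\gamma=\sum_{j\le k}j(j-1)\|u_j\|_{L^2(\gamma)}^2\le C',
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Moreover, $|\nabla\psi_a|\le2L_0|\nabla\psi|+2\kappa\|\nabla^2\psi\|_{\mathrm F}$. So $\psi_a$ is within $C'/\sqrt k$ in $L^2$ of its own Hermite truncation at degree $k$. None of these constants depends on $d$, and we choose $k$ of order $1/\theta^2$.

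It remains to bound~\eqref{eq:ito}. The polynomial $\psi$ has at most $(d+1)^k$ Hermite coefficients, each bounded by $C'$, and $|b(x,a)|\le|x|/2+L_0/2+\kappa$. Hence $|\nabla\cL^a\psi(x)|\le(2d)^{C''}(1+|x|)^k$. For $t\le1$ and $j\le k+1$, the standard moment bound gives $\E_x^a|X_t-x|^{2j}\le C''(d+|x|^2)^jt^j$. So~\eqref{eq:ito} has $L^2(\rho)$ norm at most $(2d)^{C''}\sqrt\eta$. This is small enough when $\eta\le(2d)^{-C''}$, after enlarging $C''$. \qed

\end{document}
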